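\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\begin{document}
\title{Near-optimal time-limited state approximation of dissipative systems by ordinary moment matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with a dissipative state matrix, $A+A^*\le0$, is considered on a finite time interval. A reduced model is judged by its worst state error over inputs of unit energy. Let $d_r>0$ be the square root of the $(r+1)$th eigenvalue of the time-limited controllability Gramian. No model whose $r$ states depend continuously on the input has an error below $d_r$. We show that ordinary moment matching at no more than $2r$ points gives a stable model with error at most $23d_r$, for every dimension, number of inputs, and interval length. This follows from two results. First, the time-limited pseudo-optimal rational Krylov algorithm of order $r$ comes arbitrarily close to $d_r$ itself when its interpolation points are the right half-plane zeros of an explicit matrix function. Second, the large matrix exponential in that algorithm can be removed. For any stable choice of poles, a small feedback computation gives new interpolation points at which the error of ordinary moment matching is at most $16$ times the pseudo-optimal error on an interval twice as long. Constant-factor comparisons with proper orthogonal decomposition follow, at a constant multiple of its order. Our rule for the optimal poles requires the Gramian, whereas the second result does not.
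\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} state-space models of physical systems are often needed only for a transient of known duration $T$. Time-limited model order reduction (MOR) uses this fact to obtain a smaller reduced-order model (ROM) than an infinite horizon would allow. The saving is greatest for lightly damped and lossless systems, whose Gramians on an infinite horizon have high numerical rank or do not exist.

Time-limited balanced truncation \cite{GJ} works with Gramians on $[0,T]$. It need not preserve stability, and the error bound in \cite{Red} contains an exponential factor that depends on the system. First-order conditions for time-limited $\mathcal H_2$-optimality are derived in \cite{GR,SG}, and iterations that satisfy them approximately are given in \cite{GR,DKM}. Zulfiqar, Sreeram, and Du \cite{ZSD} proposed the time-limited pseudo-optimal rational Krylov algorithm (TLPORK). It needs no iteration, returns a stable ROM, and satisfies a part of these conditions exactly. The interpolation points and tangential directions are left to the user, and \cite{ZSD} notes that no choice is known to minimize the error.

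These methods all involve the product $e^{AT}B$, whose computation amounts to a simulation of the original model. In \cite{Kur}, and recently in \cite{Z26}, this product is approximated from a rational Krylov subspace. This raises the question of what such a subspace can achieve on a finite horizon by itself. The usual bounds, e.g., \cite{DKZ,BR}, are stated in terms of a set that contains the spectrum or the numerical range of $A$. They do not detect how compressible the given pair $(A,B)$ is; see \cite{BES} for this gap in the case of Lyapunov equations.

Compressibility is measured by the Kolmogorov width of the reachable set, or by the error of proper orthogonal decomposition (POD) \cite{KV}. On an infinite horizon, widths are related to Hankel singular values in \cite{UG}. A small width provides a good subspace. It does not provide stable, time-invariant dynamics on that subspace, and it does not say that the subspace can be reached by a few shifted linear solves.

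In this paper, we prove that both are available for dissipative systems. Theorem 1 gives interpolation data for which TLPORK approaches the width with constant one. Theorem 2 converts any stable TLPORK model into an ordinary moment-matching model with the same poles, and it bounds the loss. Theorem 3 concludes that stable moment matching is within an absolute constant of the width at twice the order, and of the POD error at four times the order. We are not aware of an earlier comparison of this kind on a finite horizon. Optimality refers to the state error, which is the largest time-limited $\mathcal H_2$ error over normalized output matrices. For one fixed output matrix we obtain a priori bounds, but we do not claim optimality.

Several classical ideas are used. On an infinite horizon, the attainment of widths by interpolation goes back to Fisher and Micchelli \cite{FM} and to the invariant-subspace argument of Treil and Volberg \cite{TV}. The latter needs an input space that is invariant under delays, which $L^2(0,T)$ is not. Melkman \cite{Mel} obtained optimal interpolation for time- and band-limited functions. For skew-symmetric $A$, the zero count in Theorem 1 is a case of Krein's theorem on orthogonal functions with an indefinite weight; see \cite{EG}. The feedback in Theorem 2 is a Gramian feedback of the type introduced by Kleinman \cite{Kle}, with the linearly vanishing weight used by Komornik \cite{Kom}.

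\section{Preliminaries}
The original model and a ROM of order $q$ are
\begin{align}
\dot x&=Ax+Bu,& y&=Cx,& x(0)&=0,\nonumber\\
\dot{\hat x}&=\hat A\hat x+\hat Bu,& \hat y&=CV\hat x,& \hat x(0)&=0,\nonumber
\end{align}
with transfer functions $H(s)$ and $\hat H(s)$. All these matrices are real, $B$ is $n\times m$, and $V$ is $n\times q$. The vector $V\hat x$ approximates $x$. The ROM is \emph{stable} if $\hat A$ is Hurwitz, and the zero model is admitted as a stable ROM of order $0$. We call $A$ \emph{dissipative} if $A+A^*\le0$, so that $\|e^{At}\|\le1$ for $t\ge0$. Table \ref{tab} lists the notation.

\begin{table}[!h]
\centering
\caption{Mathematical Notations}\label{tab}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$X^*$ & Conjugate transpose or adjoint\\
$\|\cdot\|$ & Euclidean, $L^2$, or operator norm\\
$\|\cdot\|_F$ & Frobenius or Hilbert--Schmidt norm\\
$\lambda_i(\cdot)$ & $i$th largest eigenvalue, zero for $i>n$\\
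$L^2_T$ & $L^2(0,T;\mathbb C^m)$, extended by zero\\
$U_\theta$ & Delay, $(U_\theta v)(t)=v(t-\theta)$\\ \hline
\end{tabular}
\end{table}

For $v$ of bounded support in $[0,\infty)$, put
\[
Jv=\int_0^\infty e^{At}Bv(t)\,dt,\qquad \hat Jv=\int_0^\infty e^{\hat At}\hat Bv(t)\,dt .
\]
Then $JU_\theta=e^{A\theta}J$, and $x(t)=Jv$ for the reversed input $v(s)=u(t-s)$, $0<s<t$. The restrictions to $L^2_T$ are denoted by $J_T$ and $\hat J_T$. The time-limited controllability Gramians are $P_T=J_TJ_T^*$ and $\hat P_T=\hat J_T\hat J_T^*$. With $B_T=e^{AT}B$,
\begin{equation}
AP_T+P_TA^*+BB^*-B_TB_T^*=0.\label{lyap}
\end{equation}

\textbf{Definition 1.} Let $\Delta(t)=e^{At}B-Ve^{\hat At}\hat B$ and $E_T=J_T-V\hat J_T$. The time-limited $\mathcal H_2$ error is
\[
\|H-\hat H\|_{\mathcal H_{2,T}}=\Big(\int_0^T\|C\Delta(t)\|_F^2\,dt\Big)^{1/2}=\|CE_T\|_F .
\]

\textbf{Definition 2.} The \emph{state error} of the ROM is
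\begin{align}
\|E_T\|&=\sup_{\|u\|\le1}\ \max_{0\le t\le T}\|x(t)-V\hat x(t)\|\nonumber\\
&=\max_{\|C\|_F=1}\|H-\hat H\|_{\mathcal H_{2,T}}.\label{state}
\end{align}

\textbf{Definition 3.} The width and the POD error are
\[
d_r(T)=\lambda_{r+1}(P_T)^{1/2},\qquad
\tau_r(T)=\Big(\sum_{i>r}\lambda_i(P_T)\Big)^{1/2}.
\]
The first is the Kolmogorov $r$-width of the set of states reachable in time $T$ with unit energy. The second is the least $L^2(0,T)$ error in projecting $e^{At}B$ onto an $r$-dimensional subspace. Unless stated otherwise, $1\le r<\operatorname{rank}P_T$, so that both are positive. This rank does not depend on $T$.

\subsection{The Lower Bound \cite{DHM}}
Consider any model whose state at time $T$ is a continuous function of $u\in L^2(0,T;\mathbb R^m)$ with values in $\mathbb R^r$, and which estimates $x(T)$ by an arbitrary function of that state. It may be nonlinear or time-varying. There is an $(r+1)$-dimensional space of inputs on which $\|x(T)\|\ge d_r(T)\|u\|$. By the Borsuk--Ulam theorem, two unit inputs $u$ and $-u$ in this space lead to the same reduced state. The true states are at least $2d_r(T)$ apart, so one of the two errors is at least $d_r(T)$.

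\subsection{TLPORK \cite{ZSD}}
Let $(\hat A,\hat B)$ be controllable. In the notation of \cite{ZSD}, $\hat A=-\hat S_r^*$ and $\hat B=-\hat L_r^*$, where $\hat S_r$ encodes the interpolation points $\sigma_i$ and $\hat L_r$ the directions $c_i$. TLPORK sets
\begin{equation}
V=V_T:=J_T\hat J_T^*\hat P_T^{-1}.\label{tlpork}
\end{equation}
Thus $V_T\hat J_T=J_T\Pi_T$, where $\Pi_T$ is the orthogonal projector of $L^2_T$ onto
\[
\mathcal S=\{t\mapsto\hat B^*e^{\hat A^*t}\xi:\ \xi\in\mathbb C^q\}.
\]
For distinct points, $\mathcal S$ is spanned by the functions $e^{-\sigma_it}c_i$. Conversely, every $q$-dimensional space of smooth functions that is invariant under differentiation and conjugation arises from a real controllable pair. To see this, arrange a real basis in an $m\times q$ matrix $\phi(t)$ and set
\begin{equation}
\phi'=\phi\hat A^*,\qquad \hat B=\phi(0)^*.\label{pair}
\end{equation}

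We call $v$ a \emph{null input} if $\hat Jv=0$. The null inputs in $L^2_T$ form the orthogonal complement of $\mathcal S$. Hence the state error of TLPORK is
\[
\varepsilon_T=\sup\{\|Jv\|:\ v\in L^2_T,\ \hat Jv=0,\ \|v\|\le1\}.
\]
The approximate Gramian of \cite{ZSD} is $J_T\Pi_TJ_T^*$. Its error $Z=J_T(I-\Pi_T)J_T^*$ satisfies $0\le Z\le P_T$ and $\|Z\|=\varepsilon_T^2$. Bounding the first $r$ eigenvalues of $Z$ by $\varepsilon_T^2$ and the others by those of $P_T$ gives
\begin{equation}
\|J_T(I-\Pi_T)\|_F^2\le r\varepsilon_T^2+\tau_r(T)^2.\label{trace}
\end{equation}
On a general interval $[t_1,t_2]$, the pseudo-optimal output error for the pair $(\hat A,\hat B)$ is
\[
\eta(t_1,t_2)=\min_X\Big(\int_{t_1}^{t_2}\|Ce^{At}B-Xe^{\hat At}\hat B\|_F^2\,dt\Big)^{1/2}.
\]

\subsection{Ordinary Moment Matching \cite{Ast}}
Suppose that $A$ and $\hat A$ have no eigenvalue in the open right half-plane. We call $(\hat A,\hat B,V)$ an \emph{ordinary moment-matching ROM} if
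\begin{equation}
VF-AV=BL,\qquad \hat A=F-\hat BL\label{mm}
\end{equation}
for some $L$ and some $F$ with spectrum in the open right half-plane. If $F\xi=\sigma\xi$ and $c=L\xi$, then $V\xi=(\sigma I-A)^{-1}Bc$ and $\xi=(\sigma I-\hat A)^{-1}\hat Bc$. Therefore $H(\sigma)c=\hat H(\sigma)c$. The columns of $V$ span a tangential rational Krylov subspace of $(A,B)$, and $e^{AT}B$ does not appear.

\section{Main Results}
We first determine the best interpolation data for TLPORK. We then replace (\ref{tlpork}) by (\ref{mm}), and finally combine the two steps.

\subsection{Optimal Interpolation Data for TLPORK}
Fix a level $\lambda>0$ that is not an eigenvalue of $P_T$, and let $\kappa$ be the number of eigenvalues of $P_T$ above $\lambda$. Define
\begin{align}
R&=(\lambda I-P_T)^{-1},\qquad \Gamma(t)=B^*Re^{At}B,\nonumber\\
\Phi(s)&=I+\int_0^T\Gamma(t)e^{-st}\,dt.\label{phi}
\end{align}
The function $\Phi$ is entire. Integration by parts gives $\Phi(s)=I+O(1/|s|)$ in $\operatorname{Re}s\ge0$. Thus $\det\Phi$ has finitely many zeros $\sigma$ with $\operatorname{Re}\sigma>0$. Let $N$ be their number, counted with multiplicity. For a vector function $G$ that is holomorphic near these zeros, put
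\[
(\mathcal RG)(\theta)=\sum_\sigma\operatorname*{Res}_{s=\sigma}\ e^{s\theta}\Phi(s)^{-1}G(s),
\]
and let $\mathcal S_\lambda$ be the space of all functions $t\mapsto(\mathcal RG)(-t)$. If the zeros are simple, $\mathcal S_\lambda$ is spanned by the functions $e^{-\sigma_it}c_i$ with
\begin{equation}
\Phi(\sigma_i)c_i=0,\qquad c_i\ne0,\qquad\operatorname{Re}\sigma_i>0.\label{rule}
\end{equation}
We propose these as the interpolation points and directions.

\begin{theorem}
If $A$ is dissipative, then the following hold:\\
(i) $\det\Phi$ has no zero on the imaginary axis.\\
(ii) $N=\dim\mathcal S_\lambda=\kappa$.\\
(iii) $\mathcal S_\lambda$ defines a real stable TLPORK model of order $\kappa$ with $\varepsilon_T^2\le\lambda$.\\
(iv) The infimum of the state error over stable TLPORK models of order at most $r$ is exactly $d_r(T)$.\\
(v) For every $k>r$, some stable TLPORK model of order at most $k$ satisfies $\|E_T\|_F\le\sqrt{k/(k-r)}\,\tau_r(T)$.
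\end{theorem}

\textbf{Proof.} On $L^2_T$, define
\[
K=I+J_T^*RJ_T=(I-J_T^*J_T/\lambda)^{-1}
\]
and $[e,g]=\langle Ke,g\rangle$. This Hermitian form is negative definite on a subspace of dimension $\kappa$ and positive definite on its orthogonal complement. Hence a subspace on which it is nonpositive has dimension at most $\kappa$, and a subspace on which it is nonnegative has codimension at least $\kappa$.

Consider the delay equation
\begin{equation}
f(\theta)+\int_0^T\Gamma(t)f(\theta-t)\,dt=0.\label{delay}
\end{equation}
For a locally square integrable solution, define the history $f_\theta\in L^2_T$ by $f_\theta(t)=f(\theta-t)$. Put $z(\theta)=Jf_\theta$ and $\zeta=Rz$. Then (\ref{delay}) reads $f=-B^*\zeta$. The function $z$ is absolutely continuous, and
\begin{align}
\dot z&=Az+Bf(\theta)-B_Tf(\theta-T),\label{zdot}\\
[f_\theta,f_\theta]&=\int_{\theta-T}^{\theta}\|f(s)\|^2ds+z^*Rz.\nonumber
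\end{align}
Since $z=(\lambda I-P_T)\zeta$, the equation (\ref{lyap}) gives
\[
2\operatorname{Re}\zeta^*Az=\lambda\zeta^*(A+A^*)\zeta+\|B^*\zeta\|^2-\|B_T^*\zeta\|^2 .
\]
We differentiate $[f_\theta,f_\theta]$ and complete two squares. The square $\|f(\theta)+B^*\zeta\|^2$ is zero, which leaves
\begin{align}
\frac{d}{d\theta}[f_\theta,f_\theta]={}&\lambda\zeta^*(A+A^*)\zeta\nonumber\\
&-\|f(\theta-T)+B_T^*\zeta\|^2\le0\label{energy}
\end{align}
almost everywhere.

(i) Suppose that $\Phi(j\omega)c=0$. Then $f(\theta)=e^{j\omega\theta}c$ solves (\ref{delay}), $\zeta(\theta)=e^{j\omega\theta}\zeta_0$, and $[f_\theta,f_\theta]$ is constant. Both terms in (\ref{energy}) must vanish, so $A^*\zeta=-A\zeta$ and $f(\theta-T)=-B_T^*\zeta$. By (\ref{zdot}) and (\ref{lyap}),
\[
\dot z=\lambda A\zeta+P_TA^*\zeta=(\lambda I-P_T)A\zeta .
\]
Hence $A\zeta_0=j\omega\zeta_0$ and $A^*\zeta_0=-j\omega\zeta_0$. As $c=-B^*\zeta_0$, it follows that $f_0(t)=-B^*e^{A^*t}\zeta_0$, and therefore $z(0)=-P_T\zeta_0$. But $z(0)=(\lambda I-P_T)\zeta_0$. Thus $\zeta_0=0$ and $c=0$.

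(ii) The function $\mathcal RG$ is zero exactly when $\Phi^{-1}G$ has no pole at any of the points $\sigma$. Near $\sigma$, the local Smith form is $\Phi=\Phi_1\operatorname{diag}((s-\sigma)^{n_i})\Phi_2$. Here $\Phi_1$ and $\Phi_2$ are holomorphic and invertible, and $\sum n_i$ is the multiplicity of $\sigma$. There is no pole at $\sigma$ exactly when the $i$th entry of $\Phi_1^{-1}G$ vanishes to order $n_i$ for each $i$. In total, these are $N$ independent linear conditions. So the range of $\mathcal R$ has dimension $N$, and by analyticity so has $\mathcal S_\lambda\subset L^2_T$.

Every $f=\mathcal RG$ solves (\ref{delay}) on the whole line, because substitution produces the residues of the holomorphic function $e^{s\theta}G(s)$. Moreover, $f_\theta\to0$ as $\theta\to-\infty$. By (\ref{energy}), $[f_0,f_0]\le0$. Thus the form is nonpositive on $\mathcal S_\lambda$, and $N\le\kappa$.

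For the reverse inequality, prescribe $f_0=e\in L^2_T$. For $\theta>0$, (\ref{delay}) is then a Volterra equation of the second kind with forcing term
\[
-\int_{\min(\theta,T)}^T\Gamma(t)e(t-\theta)\,dt .
\]
This term is continuous and vanishes for $\theta\ge T$. Its Laplace transform $G_e$ is entire and belongs to the Hardy space $H^2$ of the right half-plane. The Volterra equation has a unique solution, which is exponentially bounded and has the transform $\Phi^{-1}G_e$.

The vectors $e$ with $\mathcal RG_e=0$ form a subspace of codimension at most $N$. For such an $e$, (i) shows that $\Phi^{-1}G_e$ is holomorphic on the closed right half-plane. Since $\Phi\to I$ at infinity there, $\Phi^{-1}G_e\in H^2$. Hence $f\in L^2(0,\infty)$ and $f_\theta\to0$ as $\theta\to\infty$. Now (\ref{energy}) gives $[e,e]\ge0$. Therefore $N\ge\kappa$.

(iii) The space $\mathcal S_\lambda$ is invariant under differentiation, which corresponds to replacing $G$ by $-sG$. It is invariant under conjugation because $\Gamma$ is real. Its members decay as $t\to\infty$. Hence (\ref{pair}) defines a real controllable pair with $\hat A$ Hurwitz.

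Let $v\in L^2_T$ be a null input, and put $g=K^{-1}v$. Then $[g,e]=\langle v,e\rangle=0$ for all $e\in\mathcal S_\lambda$, and
\[
[g,g]=\|v\|^2-\|Jv\|^2/\lambda .
\]
If this number were negative, then $g\notin\mathcal S_\lambda$, and the form would be nonpositive on the $(\kappa+1)$-dimensional space $\mathcal S_\lambda+\mathbb Cg$. This is impossible. Thus $\|Jv\|^2\le\lambda\|v\|^2$.

(iv) For $\lambda>\lambda_{r+1}(P_T)$ we have $\kappa\le r$. Let $\lambda$ decrease to $\lambda_{r+1}(P_T)$ in (iii), and use the lower bound of Section II-A.

(v) We have $\lambda_{k+1}(P_T)\le\tau_r(T)^2/(k+1-r)$. Choose a level between this bound and $\tau_r(T)^2/(k-r)$. Then $\kappa\le k$, and (iii) and (\ref{trace}) give the claim.\hfill$\square$

\begin{remark}
By (iv), time-varying or nonlinear models of the kind in Section II-A cannot improve on stable TLPORK models of the same order. Also, the approximate Gramians of \cite{ZSD} come arbitrarily close to the best rank-$r$ error $\lambda_{r+1}(P_T)$ in the spectral norm.
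\end{remark}

\subsection{Removing the Matrix Exponential}
Let $(\hat A,\hat B)$ now be any controllable pair of order $q\ge1$. We keep this pair, and hence the poles, but choose new interpolation points. For $0<\delta\le1$, put
\[
a=(1+\delta/5)T,\qquad h=4\delta T/5,\qquad T'=a+h,
\]
so that $T'=(1+\delta)T$. Define
\begin{align}
W&=\int_0^a\Big(1-\frac ta\Big)e^{\hat At}\hat B\hat B^*e^{\hat A^*t}\,dt>0,\nonumber\\
L&=\hat B^*W^{-1},\qquad F=\hat A+\hat BL,\label{fb}
\end{align}
and let $V$ solve the Sylvester equation in (\ref{mm}). The matrices $F$ and $L$ do not depend on the original model. The error bounds use the weights
\[
\gamma_0=1+\beta,\qquad \gamma_k=2\beta\rho^k\quad(k\ge1),
\]
where $\beta=\sqrt{1+5/\delta}$ and $\rho=e^{-h/(2a)}=e^{-2/\beta^2}$. Since $\coth x\le1/x+x/3$ for $x>0$, and $6\le\beta^2\le6/\delta$,
\begin{align}
\gamma:=\sum_{k\ge0}\gamma_k&=1+\beta\coth(\beta^{-2})\nonumber\\
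&\le1+\beta^3+\frac1{3\beta}<16\,\delta^{-3/2}.\label{gamma}
\end{align}

\begin{theorem}
Suppose that neither $A$ nor $\hat A$ has an eigenvalue in the open right half-plane. The ROM defined by (\ref{mm}) and (\ref{fb}) has the following properties:\\
(i) Every eigenvalue of $F$ has real part at least $1/(2a)$. Hence $V$ is well defined, and the ROM is an ordinary moment-matching ROM.\\
(ii) For every output matrix $C$,
\[
\|H-\hat H\|_{\mathcal H_{2,T}}\le\sum_{k\ge0}\gamma_k\,\eta(kh,kh+T').
\]
(iii) If $\|e^{At}\|\le M$ for all $t\ge0$, then
\[
\|E_T\|\le\gamma M\varepsilon_{T'}\le16\,\delta^{-3/2}M\varepsilon_{(1+\delta)T}.
\]
(iv) If, in addition, $\delta=1/(2q^2)$, then $\|E_T\|\le c_1Mq^3\varepsilon_T$, where $c_1$ is an absolute constant.
\end{theorem}

\textbf{Proof.} (i) Integration by parts gives
\begin{equation}
\hat AW+W\hat A^*=-\hat B\hat B^*+\hat P_a/a .\label{weq}
\end{equation}
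Since $W\le\hat P_a$, we obtain $FW+WF^*\ge\hat B\hat B^*+W/a$. Write $|\xi|^2=\xi^*W^{-1}\xi$. Along $\xi(t)=e^{-Ft}\xi(0)$, this inequality becomes
\begin{equation}
\frac d{dt}|\xi|^2\le-\|L\xi\|^2-\frac1a|\xi|^2.\label{decay}
\end{equation}
Thus $|\xi(t)|\le e^{-t/(2a)}|\xi(0)|$, which proves (i). As $\|e^{At}\|$ grows at most polynomially,
\begin{equation}
V=\int_0^\infty e^{At}BLe^{-Ft}\,dt.\label{vint}
\end{equation}

(ii) We write the error as a series of responses to delayed null inputs. Fix $v\in L^2_T$, and put $\xi_0=\hat Jv$ and $\xi_k=e^{-Fkh}\xi_0$. We have $W\ge(1-T/a)\hat P_T=\beta^{-2}\hat P_T$ and $\xi_0^*\hat P_T^{-1}\xi_0=\|\Pi_Tv\|^2$. Together with (\ref{decay}), this yields
\begin{equation}
|\xi_k|\le\beta\rho^k\|v\|.\label{xik}
\end{equation}
Let $\ell_0=v$ and $\ell_k=\hat J_a^*\hat P_a^{-1}\xi_k\in L^2_a$ for $k\ge1$. Then $\hat J\ell_k=\xi_k$ for all $k$, and $\|\ell_k\|^2=\xi_k^*\hat P_a^{-1}\xi_k\le|\xi_k|^2$ for $k\ge1$. Define $g_k\in L^2_{T'}$ by
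\[
g_k(t)=\begin{cases}Le^{-Ft}\xi_k,&0<t<h,\\ \ell_{k+1}(t-h),&h<t<T'.\end{cases}
\]
Integrating (\ref{decay}) over $[0,h]$ gives
\[
\|g_k\|^2\le\big(|\xi_k|^2-|\xi_{k+1}|^2\big)+|\xi_{k+1}|^2=|\xi_k|^2 .
\]
The derivative of $e^{\hat At}e^{-Ft}$ is $-e^{\hat At}\hat BLe^{-Ft}$. Therefore
\[
\hat Jg_k=\big(\xi_k-e^{\hat Ah}\xi_{k+1}\big)+e^{\hat Ah}\xi_{k+1}=\xi_k .
\]
Hence $N_kv:=\ell_k-g_k$ is a null input in $L^2_{T'}$. The map $N_k$ is linear, and $\|N_k\|\le\gamma_k$ by (\ref{xik}). In the original model,
\begin{align}
e^{Akh}JN_kv={}&e^{Akh}J\ell_k-e^{A(k+1)h}J\ell_{k+1}\nonumber\\
&-\int_{kh}^{(k+1)h}e^{At}BLe^{-Ft}\xi_0\,dt .\nonumber
\end{align}
We sum over $k$. The first two terms telescope, and $e^{Akh}J\ell_k\to0$ by (\ref{xik}). In view of (\ref{vint}), the sum is $Jv-V\hat Jv$. Since $\Pi_{T'}N_k=0$, we have proved that
\begin{equation}
E_T=\sum_{k\ge0}e^{Akh}J_{T'}(I-\Pi_{T'})N_k .\label{series}
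\end{equation}
Finally,
\begin{align}
\|Ce^{A\theta}J_{T'}(I-\Pi_{T'})\|_F&=\min_X\|Ce^{A\theta}J_{T'}-X\hat J_{T'}\|_F\nonumber\\
&=\eta(\theta,\theta+T'),\nonumber
\end{align}
because the invertible matrix $e^{\hat A\theta}$ can be absorbed in $X$. Multiplying (\ref{series}) by $C$ and taking norms proves (ii).

(iii) The $k$th term of (\ref{series}) has norm at most $M\varepsilon_{T'}\gamma_k$.

(iv) We use an inequality of K\'os \cite{Kos}. There is an absolute constant $c_0$ such that
\[
|\varphi(0)|\le c_0q\|\varphi\|_{L^2(0,1)}
\]
for all $\varphi(s)=\sum_{i=1}^q\alpha_ie^{\mu_is}$ with complex $\alpha_i$ and $\operatorname{Re}\mu_i\ge0$. Apply it to the entries of $\hat B^*e^{\hat A^*t(1-s)}\xi$. A non-diagonalizable $\hat A$ is covered by continuity. The result is $\frac d{dt}\xi^*\hat P_t\xi\le c_0^2q^2\,\xi^*\hat P_t\xi/t$. With $b=\delta T$, integration gives
\begin{equation}
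\hat P_T\le(1-\delta)^{-c_0^2q^2}\hat P_{T-b}\le e^{c_0^2}\hat P_{T-b}.\label{kos}
\end{equation}

Let $v\in L^2_{T'}$ be a null input. Write $v=v_1+U_bv_2$, where $v_1$ is its restriction to $(0,T)$ and $v_2$ is supported in $(T-b,T)$. By (\ref{kos}), the least-norm $g\in L^2_{T-b}$ with $\hat Jg=\hat Jv_2$ satisfies $\|g\|\le e^{c_0^2/2}\|v\|$. Now
\[
v=(v_1+U_bg)+U_b(v_2-g),
\]
and both expressions in parentheses are null inputs in $L^2_T$. Hence, for every $\theta\ge0$,
\[
\|e^{A\theta}Jv\|\le2M(1+e^{c_0^2/2})\varepsilon_T\|v\|.
\]
Use this in (\ref{series}), together with $\gamma<16(2q^2)^{3/2}$.\hfill$\square$

\begin{remark}
For Hurwitz $\hat A$ and $T\to\infty$, we have $W\to\hat P_\infty$ and $F\to-\hat P_\infty\hat A^*\hat P_\infty^{-1}$. The interpolation points then return to the mirror images of the poles, as in infinite-horizon pseudo-optimal reduction \cite{WP}. On a finite horizon, TLPORK keeps the mirror images and changes the function that is interpolated. The construction (\ref{fb}) keeps the function $H(s)$ and moves the points.
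\end{remark}

\begin{remark}
Theorem 2 requires neither dissipativity nor optimal poles, so it also applies when modes of the original model are to be preserved. Later time windows enter (ii) because samples of $H(s)$ depend on the whole impulse response. Their weights decay geometrically, and each window is allowed its own output matrix $X$.
\end{remark}

\subsection{Near-optimality of Ordinary Moment Matching}
Let $A$ be dissipative. Then
\begin{equation}
d_{2r}(2T)\le\sqrt2\,d_r(T),\qquad \tau_{2r}(2T)\le\sqrt2\,\tau_r(T)\label{double}
\end{equation}
for every $r\ge1$. Indeed, $J_{2T}$ can be identified with $[\,J_T\ \ e^{AT}J_T\,]$. If $Y$ is a best rank-$r$ approximation of $J_T$, then $[\,Y\ \ e^{AT}Y\,]$ has rank at most $2r$. Its error is at most $\sqrt2$ times that of $Y$ in either norm. We can now state the main result.

\begin{theorem}
Let $A$ be dissipative, $T>0$, and $1\le r<\operatorname{rank}P_T$. For each of the following statements, there is a real stable ordinary moment-matching ROM of order $q$ that satisfies it:\\
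(i) $q\le2r$ and $\|E_T\|\le23\,d_r(T)$.\\
(ii) $q\le r$ and $\|E_T\|\le16\,\delta^{-3/2}d_r((1+\delta)T)$, for any given $0<\delta\le1$.\\
(iii) $q\le r$ and $\|E_T\|\le c_2r^3d_r(T)$, where $c_2$ is an absolute constant.\\
(iv) $q\le4r$ and $\big(\int_0^T\|\Delta(t)\|_F^2\,dt\big)^{1/2}\le46\,\tau_r(T)$.\\
(v) $q\le8r$ and $\|\Delta(t)\|_F\le200\,t^{-1/2}\tau_r(T)$ for all $0<t\le T$.
\end{theorem}

\textbf{Proof.} In each case we take $(\hat A,\hat B)$ from Theorem 1, for a suitable horizon and level $\lambda$, and $V$ from Theorem 2 with $M=1$. If Theorem 1 gives $\kappa=0$, we use the zero model. It has $\|E_T\|\le\sqrt\lambda$, and the estimates below remain valid.

(i) Use the horizon $2T$, a level slightly above $2d_r(T)^2$, and $\delta=1$. Then $q\le2r$ by (\ref{double}), and $\|E_T\|\le16\sqrt\lambda$ by Theorem 2(iii). The claim follows because $16\sqrt2<23$.

(ii) Use the horizon $(1+\delta)T$ and a level slightly above $d_r((1+\delta)T)^2$. Then $\|E_T\|\le\gamma\sqrt\lambda$, and the last inequality in (\ref{gamma}) is strict.

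(iii) Use the horizon $T$, a level between $d_r(T)^2$ and $4d_r(T)^2$, and Theorem 2(iv).

(iv) We prove slightly more. Let $r\ge1$ be arbitrary, and let $\tau>0$ satisfy $\tau\ge\tau_r(T)$. By (\ref{double}),
\[
d_{4r}(2T)^2\le2d_{2r}(T)^2\le2\tau^2/(r+1).
\]
Use the horizon $2T$, a level between $2\tau^2/(r+1)$ and $2\tau^2/r$, and $\delta=1$. Then $q\le4r$ and $\|E_T\|\le16\sqrt\lambda$, so
\begin{equation}
q\|E_T\|^2\le2048\,\tau^2<(46\tau)^2.\label{qE}
\end{equation}
The operator $E_T\Pi_T$ has rank at most $q$. Also, $E_T(I-\Pi_T)=J_T(I-\Pi_T)$ and $\varepsilon_T^2\le\varepsilon_{2T}^2\le\lambda$. By (\ref{trace}),
\begin{equation}
\|E_T\|_F^2\le q\|E_T\|^2+r\lambda+\tau^2\le2051\,\tau^2<(46\tau)^2.\label{FE}
\end{equation}
The left side equals $\int_0^T\|\Delta(t)\|_F^2\,dt$.

(v) Apply the construction in (iv) with $2T$ and $2r$ in place of $T$ and $r$, and with $\tau=\sqrt2\,\tau_r(T)$. This is permitted by (\ref{double}). Then $q\le8r$, and (\ref{qE}) and (\ref{FE}) hold for $E=E_{2T}$.

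For $0\le s\le T$, define $X_s=\hat J_T^*\hat P_T^{-1}e^{\hat As}\hat B$, a map from $\mathbb C^m$ to $L^2_T$. It satisfies
\[
\hat JX_s=e^{\hat As}\hat B,\qquad \int_0^T\|X_s\|_F^2\,ds=q .
\]
Let $0\le s\le t\le T$ and $\theta=t-s$. Since $JU_\theta=e^{A\theta}J$ and $\hat JU_\theta=e^{\hat A\theta}\hat J$,
\begin{align}
EU_\theta X_s-e^{A\theta}EX_s&=e^{A\theta}Ve^{\hat As}\hat B-Ve^{\hat At}\hat B\nonumber\\
&=\Delta(t)-e^{A\theta}\Delta(s).\nonumber
\end{align}
Hence $\|\Delta(t)\|_F\le\|\Delta(s)\|_F+2\|E\|\,\|X_s\|_F$. Taking the $L^2(0,t)$ norm in $s$ gives
\[
\sqrt t\,\|\Delta(t)\|_F\le\|E\|_F+2\sqrt q\,\|E\|\le138\,\tau .
\]
Finally, $138\sqrt2<200$.\hfill$\square$

\begin{remark}
For a single input, let $w_r$ be the Kolmogorov $r$-width of the trajectory $\{e^{At}B:0\le t\le T\}$. Then $\tau_r(T)\le\sqrt T\,w_r$. By (v), $e^{AT}B$ lies within $200\,w_r$ of a rational Krylov subspace of dimension at most $8r$. This holds for every dissipative $A$, whatever its norm, spectrum, or departure from normality.
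\end{remark}

\subsection{Algorithmic Aspects}
For dissipative $A$ and $\operatorname{Re}s>0$, the function (\ref{phi}) has the closed form
\[
\Phi(s)=I+B^*R(sI-A)^{-1}(B-e^{-sT}B_T).
\]
Its zeros in this half-plane lie in a bounded region, and their number is known in advance. The two constructions are summarized below.\\
\\
\textbf{Algorithm 1: Optimal interpolation data}\\
\textbf{Input:} $(A,B)$ with $A$ dissipative, horizon $T$, level $\lambda$.\\
\textbf{Output:} A stable pair $(\hat A,\hat B)$ with $\varepsilon_T^2\le\lambda$.\\
(i) Compute $P_T$, $B_T$, and $RB$.\\
(ii) Find the $\kappa$ solutions of (\ref{rule}). At a multiple zero, use the residues that define $\mathcal S_\lambda$.\\
(iii) Form a real basis of $\mathcal S_\lambda$, and obtain $(\hat A,\hat B)$ from (\ref{pair}).\\
\\
\textbf{Algorithm 2: Time-limited moment matching}\\
\textbf{Input:} $(A,B,C)$, a stable controllable pair $(\hat A,\hat B)$, $T$, $\delta$.\\
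\textbf{Output:} ROM $(\hat A,\hat B,CV)$.\\
(i) Compute $\hat P_a$, and solve (\ref{weq}) for $W$.\\
(ii) Form $L$ and $F$ from (\ref{fb}).\\
(iii) Solve $VF-AV=BL$.

\subsection{Extension to Non-dissipative Realizations}
Let $Q>0$ satisfy $A^*Q+QA\le0$. Such a matrix exists for every Hurwitz $A$, and a positive definite energy matrix of a port-Hamiltonian model is an example. In the coordinates $Q^{1/2}x$, the state matrix is dissipative. Theorems 1 and 3 therefore hold in the norm $(x^*Qx)^{1/2}$, with the eigenvalues of $P_TQ$ in place of those of $P_T$ and with $R=(\lambda Q^{-1}-P_T)^{-1}$. By (\ref{state}), one stable ordinary moment-matching ROM of order at most $2r$ satisfies
\[
\|H-\hat H\|_{\mathcal H_{2,T}}\le23\sqrt{\operatorname{tr}(CQ^{-1}C^*)\,\lambda_{r+1}(P_TQ)}
\]
for all $C$. For TLPORK, order $r$ suffices, and $23$ can be replaced by any number above $1$. Statements for output Krylov subspaces follow by transposition.

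Dissipativity in the chosen norm cannot be omitted from Theorem 1(iv).

\begin{proposition}
Let $B$ be a unit column vector with $\mu=B^*AB>0$. As $T\to0$,
\[
d_1(T)\le T^{3/2}\big(\|AB-\mu B\|/\sqrt{12}+O(T)\big),
\]
whereas, uniformly over real first-order ROMs with $\hat A\le0$,
\[
\|E_T\|\ge T^{3/2}\big(\|AB\|/\sqrt{12}-O(T)\big).
\]
\end{proposition}

\textbf{Proof.} With $s=t-T/2$ and $0\le t\le T$,
\[
e^{At}B=(1+\mu s)e^{AT/2}B+s(AB-\mu B)+O(T^2).
\]
The first term lies on a fixed line, which gives the bound on $d_1(T)$. Since $e^{\hat At}$ is nonincreasing, $v(t)=t/T-1/2+\nu$ is a null input for some $\nu\in[0,1/2)$. It satisfies $\|v\|^2=T(1/12+\nu^2)$ and
\[
Jv=T\nu B+T^2(1/12+\nu/2)AB+O(T^3).
\]
As $\nu\mu\ge0$, the first two terms together have norm at least $T^2(1/12+\nu/2)\|AB\|$. It remains to use $\|E_T\|\ge\|Jv\|/\|v\|$ and $(1/12+\nu/2)^2\ge(1/12+\nu^2)/12$.\hfill$\square$

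Such a $B$ exists whenever $A$ is not dissipative, and $\|AB\|^2=\|AB-\mu B\|^2+\mu^2$. For the Hurwitz matrix $A=\left[\begin{smallmatrix}1&-3/\epsilon\\ \epsilon&-2\end{smallmatrix}\right]$ with $\epsilon>0$ and $B=[1\ \ 0]^*$, the ratio of the two leading terms exceeds $1/\epsilon$.

\subsection{Computational Cost}
After a Schur decomposition of $F$, Algorithm 2 needs $q$ shifted solves with $A$, each with one right-hand side. Its matrix exponentials and Lyapunov equations have order $q$. Algorithm 1 needs $P_T$ and $B_T$, as time-limited balanced truncation does, and the solution of an $m\times m$ nonlinear eigenvalue problem. Theorem 3 therefore bounds the cost of building the ROM once its poles are known. It does not bound the cost of finding them.

Algorithm 1 may also be applied to a smaller dissipative model with reachability map $\tilde J_T$. Suppose that $\|J_T-Y\tilde J_T\|\le\epsilon$ for a matrix $Y$ with orthonormal columns. Then the widths of the two models differ by at most $\epsilon$, and so do their values of $\varepsilon_T$ for any pair $(\hat A,\hat B)$. The total loss in Theorem 1(iv) is at most $2\epsilon$.

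\section{Illustrative Examples}
We give two examples that can be checked by hand. No numerical experiments are reported.

\textbf{Undamped oscillator:} Let $A=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $B=[1\ \ 0]^*$, and $\pi<T<2\pi$. After a rotation of the state, $e^{At}B=[\cos s\ \ \sin s]^*$ with $s=t-T/2$. Thus
\[
P_T=\tfrac12\operatorname{diag}(T+\sin T,\ T-\sin T)
\]
and $d_1(T)^2=(T+\sin T)/2$. Let $\sigma>0$ solve
\[
\sigma\tanh(\sigma T/2)=-\tan(T/2).
\]
On $[-T/2,T/2]$, the function $e^{-\sigma s}$ is then orthogonal to $\cos s$. Its inner product with $\sin s$ is $2\cos(T/2)\sinh(\sigma T/2)$, and its squared norm is $\sinh(\sigma T)/\sigma$. The approximate Gramian of TLPORK at the point $\sigma$ is therefore $\operatorname{diag}(0,-\sin T)$, and the Gramian error is exactly $d_1(T)^2I$. A damped first-order model attains the lower bound, although the original model has no damping.

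\textbf{A single pole at the origin:} Let $\hat A=0$ and $\hat B=1$. TLPORK uses the time average $V_T=T^{-1}\int_0^Te^{At}B\,dt$ of a single-input model. The equation (\ref{fb}) gives $W=a/2$ and $F=L=2/a$, so this average is replaced by $V=(I-aA/2)^{-1}B$. One backward Euler step thus takes the place of the simulation. Theorem 2 extends this replacement to any number of poles, and the constant in its part (iii) does not depend on that number.

\section{Conclusion}
For dissipative systems on a finite horizon, stable TLPORK models approach the least state error possible at their order, and their interpolation data are the right half-plane zeros of one explicit function. A small feedback computation removes the large matrix exponential from the construction of the ROM. As a result, stable ordinary moment matching is within an absolute constant of the Kolmogorov width at twice the order, and of the POD error at four times the order. We do not know whether the factor $r^3$ at equal order and equal horizon can be replaced by a constant, or whether near-optimal poles can be found with $O(r)$ solves.

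\begin{thebibliography}{99}
\bibitem{GJ} W. Gawronski and J.-N. Juang, ``Model reduction in limited time and frequency intervals,'' \emph{Int. J. Syst. Sci.}, vol. 21, 1990.
\bibitem{Red} M. Redmann, ``An $L^2_T$-error bound for time-limited balanced truncation,'' \emph{Syst. Control Lett.}, vol. 136, 2020.
\bibitem{GR} P. Goyal and M. Redmann, ``Time-limited $\mathcal H_2$-optimal model order reduction,'' \emph{Appl. Math. Comput.}, vol. 355, 2019.
\bibitem{SG} K. Sinani and S. Gugercin, ``$\mathcal H_2(t_f)$ optimality conditions for a finite-time horizon,'' \emph{Automatica}, vol. 110, 2019.
\bibitem{DKM} K. Das, S. Krishnaswamy, and S. Majhi, ``Near optimal interpolation based time-limited model order reduction,'' arXiv:2110.04326, 2021.
\bibitem{ZSD} U. Zulfiqar, V. Sreeram, and X. Du, ``Time-limited pseudo-optimal $\mathcal H_2$-model order reduction,'' \emph{IET Control Theory Appl.}, vol. 14, 2020; arXiv:1909.10275.
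\bibitem{Kur} P. K\"urschner, ``Balanced truncation model order reduction in limited time intervals for large systems,'' \emph{Adv. Comput. Math.}, vol. 44, 2018.
\bibitem{Z26} U. Zulfiqar, ``A new low-rank Cholesky-factor ADI algorithm allowing shifts anywhere in the complex plane with applications to data-driven model reduction,'' arXiv:2607.21969, 2026.
\bibitem{DKZ} V. Druskin, L. Knizhnerman, and M. Zaslavsky, ``Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts,'' \emph{SIAM J. Sci. Comput.}, vol. 31, 2009.
\bibitem{BR} B. Beckermann and L. Reichel, ``Error estimates and evaluation of matrix functions via the Faber transform,'' \emph{SIAM J. Numer. Anal.}, vol. 47, 2009.
\bibitem{BES} J. Baker, M. Embree, and J. Sabino, ``Fast singular value decay for Lyapunov solutions with nonnormal coefficients,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 36, 2015.
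\bibitem{KV} K. Kunisch and S. Volkwein, ``Galerkin proper orthogonal decomposition methods for parabolic problems,'' \emph{Numer. Math.}, vol. 90, 2001.
\bibitem{UG} B. Unger and S. Gugercin, ``Kolmogorov $n$-widths for linear dynamical systems,'' \emph{Adv. Comput. Math.}, vol. 45, 2019.
\bibitem{FM} S. D. Fisher and C. A. Micchelli, ``The $n$-width of sets of analytic functions,'' \emph{Duke Math. J.}, vol. 47, 1980.
\bibitem{TV} S. Treil and A. Volberg, ``A fixed point approach to Nehari's problem and its applications,'' \emph{Oper. Theory Adv. Appl.}, vol. 71, 1994.
\bibitem{Mel} A. A. Melkman, ``$n$-widths and optimal interpolation of time- and band-limited functions,'' in \emph{Optimal Estimation in Approximation Theory}, C. A. Micchelli and T. J. Rivlin, Eds., 1977, pp. 55--68.
\bibitem{EG} R. L. Ellis and I. Gohberg, \emph{Orthogonal Systems and Convolution Operators}. Birkh\"auser, 2003.
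\bibitem{Kle} D. L. Kleinman, ``An easy way to stabilize a linear constant system,'' \emph{IEEE Trans. Autom. Control}, vol. 15, 1970.
\bibitem{Kom} V. Komornik, ``Rapid boundary stabilization of linear distributed systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.
\bibitem{Ast} A. Astolfi, ``Model reduction by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{Kos} G. K\'os, ``Two Tur\'an type inequalities,'' \emph{Acta Math. Hungar.}, vol. 119, 2008.
\end{thebibliography}
\end{document}
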